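\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.25in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\grad}{\nabla}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\gbar}{\overline{\gamma}_{inc}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

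\begin{document}
\title{A Short Convergence and Complexity Proof for the\\ Derivative-Free Gauss-Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that DFO-GN, the derivative-free Gauss-Newton method of Cartis and Roberts, drives the gradient to zero along its whole sequence of iterates, and brings its norm below $\epsilon$ within $\bigO(\epsilon^{-2})$ iterations. The algorithm is unchanged and no hypothesis is added. The proof has three lemmas. It uses the convexity of the Gauss-Newton model in place of full linearity, and obtains both conclusions from one count. It also improves the dependence on dimension and corrects a constant in the original explicit bound.
\end{abstract}

\section{Introduction}
Model-based methods for derivative-free optimization (DFO) replace the Taylor model of a trust-region method by an interpolant \cite{CSV}. The interpolant is reliable only when the sample points are well placed, so these methods have several kinds of iteration, and their convergence proofs tend to be long. The method DFO-GN of Cartis and Roberts \cite{CR}, for nonlinear least-squares, is an example: it has two radii, a criticality phase, a safety phase and a model-improvement phase. The main result of \cite{CR} is that $\|\grad f(\bx_k)\|\to0$, and that $\|\grad f(\bx_k)\|<\epsilon$ is reached in $\bigO(\kappa_H\kappa_d^2\epsilon^{-2})$ iterations, where $\kappa_H$ bounds the model Hessians and $\kappa_d$ measures interpolation error.\footnote{These are Theorems 3.13 and 3.17 and Corollary 3.18 of \cite{CR}. All numbering and all comments on constants refer to the preprint of October 2017.}

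{\bf Summary of contributions.} The proof in \cite{CR} passes through eleven lemmas and an intermediate $\liminf$ theorem. We use three lemmas: a bound on the model gradient error at a single point, a lower bound on the radii, and a count of iterations. We do not need fully linear models, a separate termination proof for the criticality phase, a special case for finitely many successful steps, a proof that the radius tends to zero, or any subsequences.

{\bf Relevant existing literature.} DFO-GN descends from the method of Zhang, Conn and Scheinberg \cite{ZCS}, and takes its second radius and safety phase from Powell \cite{Powell}. Its analysis in \cite{CR} builds on \cite{CSV,GJV}. The later extension to regularized problems by Liu, Lam and Roberts \cite{LLR} follows the same route, and we know of no shorter treatment of this algorithm.

Concise analyses do exist for simpler methods. The closest are those of Chaudhry and Scheinberg \cite{CS} and of Chaudhry, Scheinberg and Sun \cite{CSS}, whose methods have one radius and neither a criticality nor a safety phase. Their basic count takes five lemmas, in addition to the interpolation estimates. They also note that gradient accuracy at the centre of the trust region is the essential requirement on a model. With exact gradients, Curtis, Lubberts and Robinson \cite{CLR} deduce convergence from complexity by tying the radius to the gradient norm, and Rieussec and Bastin \cite{RB} treat general classes of radius updates. These results do not cover DFO-GN.

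Several ingredients below are classical. Bounding interpolation errors through Lagrange polynomials goes back to Ciarlet and Raviart \cite{Ciarlet}; see \cite{HR} for a closely related use in DFO. Comparing radius reductions with successful steps is the usual way to count trust-region iterations \cite{GST,GJV}, and treating passes of the criticality loop as radius reductions is from \cite{GJV}. Bounding the distance travelled by the decrease in the objective is due to Thomas \cite{Thomas}; our use of it is close to \cite[Theorem 4.6]{NW}. The lower bounds on the model gradient and on the radius in the criticality phase are those of \cite{CR}, and are proved again here.

{\bf Further details of contributions.} There are two sources of simplification. First, the Gauss-Newton model is convex, so the decrease it predicts is at most the decrease predicted by its linear part. This single inequality gives both a lower bound on the step length and a sufficient condition for acceptance. The model Hessian then drops out of the error estimates, which lowers $\kappa_d$ from $\bigO(n^2)$ to $\bigO(n)$ when all dependence on the dimension $n$ is counted. Second, we count iterations before proving anything asymptotic, and allow the count to start at any iteration. It then does the work of all the preliminary convergence results in \cite{CR}.

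Our explicit bound has the same form as the one in \cite{CR}, but contains an extra factor $\theta$ that depends only on algorithm parameters. Some such change is necessary: we give an example in which the constant stated in \cite{CR} is exceeded. The order of the bound is unaffected.

{\bf Structure of paper.} Section~\ref{sec_algo} recalls the algorithm, Section~\ref{sec_conv} contains the proof, and Section~\ref{sec_end} concludes. The example, on which the proof does not rely, is in Appendix~\ref{sec_example}.

\section{DFO-GN Algorithm}\label{sec_algo}
The problem is
\be \min_{\bx\in\R^n} f(\bx):=\tfrac12\|\br(\bx)\|^2, \ee
where $\br:\R^n\to\R^m$ can be evaluated but its Jacobian $J(\bx)$ cannot. We use the Euclidean norm and its induced matrix norm, and write $B(\bx,\Delta)$ for the closed ball with centre $\bx$ and radius $\Delta$.

\subsection{Linear Residual Models}
An interpolation set at $\bx$ is a set $Y=\{\by_0,\ldots,\by_n\}$ of affinely independent points with $\by_0=\bx$. It determines a unique $A\in\R^{m\times n}$ with
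\be A(\by_t-\bx)=\br(\by_t)-\br(\bx),\qquad t=1,\ldots,n. \label{eq_interp}\ee
To \emph{build the model} is to evaluate $\br$ at any new points of $Y$, solve \eqref{eq_interp}, and form
\be m(\bs):=\tfrac12\|\br(\bx)+A\bs\|^2=f(\bx)+\bg^\top\bs+\tfrac12\bs^\top H\bs, \ee
where $\bg:=A^\top\br(\bx)$ and $H:=A^\top A$. In particular, $H$ is positive semidefinite.

\subsection{Trust Region Framework}
Iteration $k$ computes a step $\bs_k$ from a model $m_k$ at $\bx_k$ and a radius $\Delta_k$. The predicted decrease and the acceptance ratio are
\be p_k:=m_k(\mathbf{0})-m_k(\bs_k),\qquad R_k:=\frac{f(\bx_k)-f(\bx_k+\bs_k)}{p_k}. \ee

\begin{assumption}\label{ass_cauchy}
There is $c_1\in[1/2,1]$ such that every step satisfies $\|\bs_k\|\le\Delta_k$ and
\be p_k\ge c_1\|\bg_k\|\min\left(\Delta_k,\frac{\|\bg_k\|}{\max(\|H_k\|,1)}\right). \ee
\end{assumption}

\subsection{Geometry Considerations}
The Lagrange polynomials of $Y$ are the affine functions $\Lambda_0,\ldots,\Lambda_n$ such that $\Lambda_t$ equals one at $\by_t$ and zero at the other points of $Y$.

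\begin{definition}[$\Lambda$-poised]
The set $Y$ is $\Lambda$-poised in a ball $B$ if $Y\subset B$ and $|\Lambda_t|\le\Lambda$ on $B$ for every $t$.
\end{definition}

It does not matter below how the algorithm makes $Y$ $\Lambda$-poised, provided the current iterate stays in $Y$.

\subsection{Full Algorithm Specification}
Algorithm~\ref{alg} is \cite[Algorithm 1]{CR} with its criticality subroutine written out, and with $Y$, $\Delta$ and $\rho$ updated in place. We allow two extra freedoms. The original takes $\rho^{init}=\Delta^{init}$, whereas we allow $\rho^{init}\le\Delta^{init}$. It also requires $\gamma_S<2c_1/(1+\sqrt{1+2c_1})$, which implies our condition $\gamma_S\le c_1$.

\begin{algorithm}[t]
\small
\begin{algorithmic}[1]
\Require A point $\bx_0$, an interpolation set $Y$ at $\bx_0$, and radii $0<\rho^{init}\le\Delta^{init}\le\Delta_{max}$.
\Statex Parameters: $\epsilon_C,\mu>0$; $0<\gamma_{dec}<1<\gamma_{inc}\le\gbar$; $0<\alpha_1<\alpha_2<1$; $0<\eta_1\le\eta_2<1$; $\omega_C,\omega_S\in(0,1)$; $0<\gamma_S\le c_1$; $\Lambda\ge1$.
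\State Set $(\rho,\Delta)\gets(\rho^{init},\Delta^{init})$.
\For{$k=0,1,2,\ldots$}
  \State Build the model at $\bx_k$ from $Y$.
  \If{$\|\bg\|\le\epsilon_C$}
    \State \underline{Criticality Phase}: make $Y$ $\Lambda$-poised in $B(\bx_k,\Delta)$ and build the model.
    \While{$\Delta>\mu\|\bg\|$}
      \State Set $\Delta\gets\omega_C\Delta$, and then $\rho\gets\min(\rho,\Delta)$. \label{ln_crit}
      \State Make $Y$ $\Lambda$-poised in $B(\bx_k,\Delta)$ and build the model.
    \EndWhile
  \EndIf
  \State Call the current values $Y_k,m_k,\bg_k,H_k,\Delta_k,\rho_k$. Compute $\bs_k$ satisfying Assumption~\ref{ass_cauchy}.
  \If{$\|\bs_k\|<\gamma_S\rho_k$}
    \State \underline{Safety}: set $\bx_{k+1}=\bx_k$ and $\Delta\gets\max(\omega_S\Delta_k,\rho_k)$. Make $Y$ $\Lambda$-poised in $B(\bx_k,\Delta)$.
  \ElsIf{$R_k\ge\eta_1$}
    \State \underline{Successful}: set $\bx_{k+1}=\bx_k+\bs_k$ and exchange a point of $Y$ for it, keeping $Y$ affinely independent. Set
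    \[ \Delta\gets\begin{cases}\min(\max(\gamma_{inc}\Delta_k,\gbar\|\bs_k\|),\Delta_{max}), & R_k\ge\eta_2,\\ \max(\gamma_{dec}\Delta_k,\|\bs_k\|,\rho_k), & R_k<\eta_2.\end{cases} \]
  \Else
    \State Set $\bx_{k+1}=\bx_k$ and $\Delta\gets\max(\min(\gamma_{dec}\Delta_k,\|\bs_k\|),\rho_k)$. \label{ln_reject}
    \If{$Y_k$ is $\Lambda$-poised in $B(\bx_k,\Delta_k)$}
      \State \underline{Unsuccessful}: keep $Y$.
    \Else
      \State \underline{Model-Improving}: make $Y$ $\Lambda$-poised in $B(\bx_k,\Delta)$.
    \EndIf
  \EndIf
  \State After a safety or unsuccessful iteration with $\Delta=\rho_k$, set $(\rho,\Delta)\gets(\alpha_1\rho_k,\alpha_2\rho_k)$. \label{ln_rho}
\EndFor
\end{algorithmic}
\caption{DFO-GN \cite{CR}.}\label{alg}
\end{algorithm}

\begin{remark}\label{rem_restart}
The updates preserve $0<\rho\le\Delta\le\Delta_{max}$. Hence the part of a run from any iteration onwards is itself a run of Algorithm~\ref{alg}. Also $\bg_k\neq\mathbf{0}$ whenever a step is computed, so $p_k>0$ and $f(\bx_k)$ is nonincreasing.
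\end{remark}

\section{Convergence and complexity results}\label{sec_conv}
We begin with the one fact about interpolation that is needed, and then turn to convergence and complexity. The assumptions are those of \cite{CR}.

\subsection{Interpolation Gradients are Accurate}

\begin{assumption}\label{ass_smooth}
On the convex hull $\mathcal{B}$ of $\bigcup_kB(\bx_k,\Delta_{max})$, the function $\br$ is $C^1$, its Jacobian is $L_J$-Lipschitz, $\|\br\|\le r_{max}$ and $\|J\|\le J_{max}$.
\end{assumption}

We take these constants to be positive. Since $\br$ is $J_{max}$-Lipschitz on $\mathcal{B}$, the product $\grad f=J^\top\br$ is Lipschitz there with constant $L:=L_Jr_{max}+J_{max}^2$.

\begin{lemma}\label{lem_grad}
Under Assumption~\ref{ass_smooth}, if $Y$ is $\Lambda$-poised in $B(\bx_k,\Delta)$ and $\Delta\le\Delta_{max}$, then its model at $\bx_k$ satisfies
\be \|\bg-\grad f(\bx_k)\|\le\kappa\Delta,\qquad\text{where }\kappa:=\tfrac12n\Lambda L_Jr_{max}. \ee
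\end{lemma}
\begin{proof}
Let $E:=A-J(\bx_k)$. By \eqref{eq_interp} and Taylor's theorem, $\|E(\by_t-\bx_k)\|\le\frac12L_J\Delta^2$ for each $t$. Interpolation reproduces affine functions, so every $\bv$ with $\|\bv\|=\Delta$ can be written as
\be \bv=\sum_{t=1}^n\Lambda_t(\bx_k+\bv)\,(\by_t-\bx_k), \label{eq_lagrange}\ee
with coefficients of modulus at most $\Lambda$. Thus $\|E\|\le\frac12n\Lambda L_J\Delta$. Finally, $\bg-\grad f(\bx_k)=E^\top\br(\bx_k)$.
\end{proof}

\subsection{Global Convergence of DFO-GN}

\begin{assumption}\label{ass_hess}
There is $\kappa_H\ge1$ with $\|H_k\|\le\kappa_H$ at every iteration.
\end{assumption}

Fix $\epsilon>0$. Let $K$ be the first index with $\|\grad f(\bx_K)\|<\epsilon$, and put $K=\infty$ if the run produces no such iterate. Define
\be \epsilon_g:=\min\left(\epsilon_C,\frac{\epsilon}{1+\kappa\mu}\right),\qquad
\delta:=\min\left(\frac{\epsilon_g}{\kappa_H},\frac{c_1(1-\eta_1)\epsilon}{2\kappa+L}\right), \label{eq_delta}\ee
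and
\be \theta:=\min(\gamma_{dec},c_1),\qquad
\rho_*:=\min\left(\rho^{init},\frac{\omega_C\epsilon}{\kappa+1/\mu},\alpha_1\theta\delta\right). \label{eq_rho}\ee

\begin{lemma}\label{lem_floor}
Under Assumptions~\ref{ass_cauchy}, \ref{ass_smooth} and \ref{ass_hess}, every successful iteration $k<K$ satisfies
\be f(\bx_k)-f(\bx_{k+1})\ge\eta_1c_1\epsilon_g\min(\Delta_k,\delta), \label{eq_decrease}\ee
and $\rho\ge\rho_*$ at all times before iteration $K$.
\end{lemma}
\begin{proof}
Let $k<K$. Whenever $Y$ is $\Lambda$-poised in $B(\bx_k,\Delta)$, Lemma~\ref{lem_grad} shows that its model satisfies
\be \epsilon\le\|\bg\|+\kappa\Delta. \label{eq_true}\ee
When the step is computed, either the criticality phase was skipped and $\|\bg_k\|>\epsilon_C$, or \eqref{eq_true} holds with $\Delta_k\le\mu\|\bg_k\|$. In both cases $\|\bg_k\|\ge\epsilon_g\ge\kappa_H\delta$. As $H_k$ is positive semidefinite, Assumption~\ref{ass_cauchy} gives
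\be c_1\|\bg_k\|\min(\Delta_k,\delta)\ \le\ p_k\ \le\ -\bg_k^\top\bs_k\ \le\ \|\bg_k\|\,\|\bs_k\|. \label{eq_chain}\ee
The first inequality proves \eqref{eq_decrease}.

Only lines \ref{ln_crit} and \ref{ln_rho} change $\rho$, so we check that any new value they give it is at least $\rho_*$. Just before line \ref{ln_crit}, \eqref{eq_true} holds with $\|\bg\|<\Delta/\mu$. Hence $\omega_C\Delta>\omega_C\epsilon/(\kappa+1/\mu)\ge\rho_*$.

For line \ref{ln_rho}, we first show that safety and unsuccessful iterations have $\Delta_k>\delta$. If $\Delta_k\le\delta$, then \eqref{eq_chain} gives $\|\bs_k\|\ge c_1\Delta_k\ge\gamma_S\rho_k$, which excludes a safety iteration. If also $Y_k$ is $\Lambda$-poised in $B(\bx_k,\Delta_k)$, then \eqref{eq_delta} and \eqref{eq_true} give $\|\bg_k\|\ge\epsilon/2$, and so
\[ (\kappa+L/2)\Delta_k^2\le(1-\eta_1)c_1\|\bg_k\|\Delta_k\le(1-\eta_1)p_k. \]
By Taylor's theorem, Lemma~\ref{lem_grad} and \eqref{eq_chain},
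\[ f(\bx_k)-f(\bx_k+\bs_k)\ge-\bg_k^\top\bs_k-(\kappa+L/2)\Delta_k^2\ge\eta_1p_k, \]
which excludes an unsuccessful iteration.

Thus, when line \ref{ln_rho} reduces $\rho$, we have $\Delta_k>\delta$, and $\|\bs_k\|\ge c_1\delta$ by \eqref{eq_chain}. Either the safety test held or line \ref{ln_reject} returned $\Delta=\rho_k$. In both cases $\rho_k\ge\min(\gamma_{dec}\Delta_k,\|\bs_k\|)\ge\theta\delta$, so $\alpha_1\rho_k\ge\rho_*$.
\end{proof}

As in \cite{CR}, we measure work by the number $N$ of models built before iteration $K$, including all those built in criticality phases. Let $\alpha_3:=\max(\omega_C,\omega_S,\gamma_{dec},\alpha_2)<1$.

\begin{lemma}\label{lem_count}
Under Assumptions~\ref{ass_cauchy}, \ref{ass_smooth} and \ref{ass_hess}, $K$ is finite and
\be K\le N\le\frac{3f(\bx_0)}{\eta_1c_1\epsilon_g\rho_*}\left(1+\frac{\log\gbar}{|\log\alpha_3|}\right)+\frac{3}{|\log\alpha_3|}\log\frac{\Delta^{init}}{\rho_*}. \label{eq_count}\ee
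\end{lemma}
\begin{proof}
A \emph{contraction} is an execution of line \ref{ln_crit}, or the completion of a safety or unsuccessful iteration. An \emph{event} is a contraction or the completion of a successful iteration. Each contraction multiplies $\Delta$ by at most $\alpha_3$: if the update is stopped at $\rho_k$, line \ref{ln_rho} supplies the factor $\alpha_2$. Each success multiplies $\Delta$ by at most $\gbar$, and nothing else increases it. So if $S$ successes and $D$ contractions have occurred at some time before iteration $K$, Lemma~\ref{lem_floor}, $\rho_*\le\delta$ and $f\ge0$ give
\be S\,\eta_1c_1\epsilon_g\rho_*\le f(\bx_0)\qquad\text{and}\qquad\rho_*\le\Delta^{init}\,\gbar^{\,S}\,\alpha_3^D. \ee
Taking logarithms in the second inequality shows that $3(S+D)$ is at most the right-hand side of \eqref{eq_count}.

From the start, or from any event, at most three models are built before the next event. Indeed, an iteration that calls the criticality phase cannot be model-improving, so line \ref{ln_crit} is followed by one model and then an event. For the same reason, a model-improving iteration builds just one model. It leaves $Y$ $\Lambda$-poised, so the next iteration is not model-improving. Any iteration that is not model-improving ends with an event, and builds at most two models before its first event.

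If $K$ were infinite, the run would build infinitely many models and so have infinitely many events, contrary to the bound on $S+D$. Hence $K$ is finite. If $K=0$ then $N=0$. Otherwise $\bx_K\ne\bx_{K-1}$, so iteration $K-1$ ends with a success, at which point $N\le3(S+D)$.
\end{proof}

\begin{theorem}\label{thm_lim}
Under Assumptions~\ref{ass_cauchy}, \ref{ass_smooth} and \ref{ass_hess}, either the algorithm stays in the criticality phase at an iterate with $\grad f(\bx_k)=\mathbf{0}$, or it produces infinitely many iterates and $\lim_{k\to\infty}\|\grad f(\bx_k)\|=0$.
\end{theorem}
\begin{proof}
Fix $\epsilon>0$ and an iterate $\bx_k$. By Remark~\ref{rem_restart}, Lemmas~\ref{lem_floor} and \ref{lem_count} apply to the run starting at iteration $k$. So there is a first $\ell\ge k$ with $\|\grad f(\bx_\ell)\|<\epsilon$. For $k\le j<\ell$, either $\bx_{j+1}=\bx_j$ or \eqref{eq_decrease} applies. Since $\|\bs_j\|\le\Delta_j\le\Delta_{max}$, we get
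\[ \|\bx_{j+1}-\bx_j\|\le M\big(f(\bx_j)-f(\bx_{j+1})\big),\qquad M:=\frac{\max(1,\Delta_{max}/\delta)}{\eta_1c_1\epsilon_g}. \]
The constant $M$ does not involve the initial radii, so it is independent of $k$. Summing over $j$ and writing $f_*:=\inf_jf(\bx_j)\ge0$ gives
\be \|\grad f(\bx_k)\|\le\epsilon+L\|\bx_\ell-\bx_k\|\le\epsilon+LM\big(f(\bx_k)-f_*\big). \ee
If iteration $k$ never ends, the last term is zero. If every iteration ends, it tends to zero as $k\to\infty$. As $\epsilon$ was arbitrary, the result follows.
\end{proof}

The first alternative is implicit in \cite{CR}, where the criticality phase is shown to terminate only at non-stationary points.

\subsection{Worst-Case Complexity}
Lemma~\ref{lem_count} is already a complexity bound. It remains to display its dependence on $\epsilon$.

\begin{assumption}\label{ass_eps}
There is a constant $c_3>0$ with $\epsilon_C\ge c_3\epsilon$.
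\end{assumption}

\begin{theorem}\label{thm_iters}
Under Assumptions~\ref{ass_cauchy}, \ref{ass_smooth}, \ref{ass_hess} and \ref{ass_eps}, and with $\rho^{init}=\Delta^{init}$, the number of models built before reaching an iterate with $\|\grad f(\bx_K)\|<\epsilon$ is at most
\begin{multline}
\frac{3f(\bx_0)}{\eta_1c_1}\left(1+\frac{\log\gbar}{|\log\alpha_3|}\right)\max\left(\frac{1}{c_4c_5\epsilon^2},\frac{1}{c_4\Delta^{init}\epsilon}\right)\\
+\frac{3}{|\log\alpha_3|}\max\left(0,\log\frac{\Delta^{init}}{c_5\epsilon}\right), \label{eq_iters}
\end{multline}
where
\[ c_4:=\min\left(c_3,\frac{1}{1+\kappa\mu}\right),\qquad
c_5:=\min\left(\frac{\omega_C}{\kappa+1/\mu},\frac{\alpha_1\theta c_4}{\kappa_H},\frac{\alpha_1\theta c_1(1-\eta_1)}{2\kappa+L}\right). \]
\end{theorem}
\begin{proof}
Substitute $\epsilon_g\ge c_4\epsilon$ and $\rho_*\ge\min(\Delta^{init},c_5\epsilon)$ into \eqref{eq_count}.
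\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm_iters}, let $\epsilon\in(0,1]$ and $\kappa_d:=\max(1,\kappa+L)$. Then DFO-GN reaches $\|\grad f(\bx_K)\|<\epsilon$ using $\bigO(\kappa_H\kappa_d^2\epsilon^{-2})$ models and $\bigO(\kappa_H\kappa_d^2n\epsilon^{-2})$ evaluations of $\br$. The implied constants depend only on $f(\bx_0)$, $c_3$ and the algorithm parameters, including $\Delta^{init}$.
\end{corollary}
\begin{proof}
We have $c_4^{-1}=\bigO(\kappa_d)$ and $c_5^{-1}=\bigO(\kappa_H\kappa_d)$. After $\br(\bx_0)$ is evaluated, each model accounts for at most $n$ new interpolation points and one trial point.
\end{proof}

This completes the proof. The next two remarks compare its constants with those of \cite{CR}.

\begin{remark}\label{rem_dim}
The error constants $\kappa_{ef},\kappa_{eg}$ of \cite{CR} are expressed through a bound $C$ on $\Delta\|W^{-1}\|$ for $\Lambda$-poised sets, where $W$ has rows $(\by_t-\bx_k)^\top$. The coefficients in \eqref{eq_lagrange} form the vector $W^{-\top}\bv$, so their moduli sum to at most $\sqrt n\,C$. Everything above therefore also holds with $\kappa=\frac12\sqrt n\,CL_Jr_{max}$. For this value, the definitions in \cite{CR} give $\kappa+L\le\kappa_{eg}\le\kappa_{ef}$, so Corollary~\ref{cor} contains \cite[Corollary 3.18]{CR}.

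Our $\kappa_d$ is linear in $\sqrt n\,C$, while $\kappa_{ef}$ and $\kappa_{eg}$ are quadratic in it. With $C=\bigO(\sqrt n\,\Lambda)$, the iteration bound improves from $\bigO(\kappa_Hn^4\epsilon^{-2})$ to $\bigO(\kappa_Hn^2\epsilon^{-2})$.
\end{remark}

\begin{remark}\label{rem_const}
The bound stated in \cite[Theorem 3.17]{CR} is \eqref{eq_iters} with $3,c_4,c_5$ replaced by $4,\hat c_4,\hat c_5$, where $\hat c_4:=\min(c_3,(1+\kappa_{eg}\mu)^{-1})$ and
\[ \hat c_5:=\min\left(\frac{\omega_C}{\kappa_{eg}+1/\mu},\frac{\alpha_1\hat c_4}{\kappa_H},\alpha_1\Big(\kappa_{eg}+\frac{2\kappa_{ef}}{c_1(1-\eta_2)}\Big)^{-1}\right). \]
It has no counterpart of $\theta$, because the proof of \cite[Lemma 3.9]{CR} combines the alternatives $\|\bs_k\|\le\gamma_S\rho_k$ and $\|\bs_k\|\le\gamma_{dec}^{-1}\rho_k$ by a minimum where a maximum is needed. Appendix~\ref{sec_example} shows that the stated bound can fail when $\gamma_{dec}$ is small.

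With $\kappa$ as in Remark~\ref{rem_dim}, we have $c_4\ge\hat c_4$ and $c_5\ge\theta\hat c_5$. So our leading term is at most $3/(4\theta)$ times the stated one. Moreover, three models occur between events only when a criticality phase directly follows a model-improving iteration. Then $Y$ is already $\Lambda$-poised, and the third model repeats the second. If this repeated solve is skipped, both factors $3$ in \eqref{eq_iters} become $2$. In that case the stated bound itself follows whenever $\gamma_{dec}\ge1/2$, as in the experiments of \cite{CR}, and $2\hat c_5\epsilon\le\Delta^{init}$.
\end{remark}

\subsubsection{Discussion of Assumption~\ref{ass_hess}}
To dispense with Assumption~\ref{ass_hess}, Cartis and Roberts propose a variant in which both tests of the criticality phase use $\|\bg\|/h$ in place of $\|\bg\|$, where $h:=\max(\|H\|,1)$. For this variant they state the complexity bound and $\liminf_k\|\grad f(\bx_k)\|=0$. Our argument gives the full limit too.

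By the proof of Lemma~\ref{lem_grad}, every model from a $\Lambda$-poised set has
\[ h\le\widetilde\kappa_H:=\max\left(1,\big(J_{max}+\tfrac12n\Lambda L_J\Delta_{max}\big)^2\right). \]
If the criticality phase is skipped, then $\|\bg_k\|\ge\|\bg_k\|/h_k>\epsilon_C$. If it is called, then $h_k\le\widetilde\kappa_H$ and $\Delta_k\le\mu\|\bg_k\|$. For $k<K$, both cases give $\|\bg_k\|\ge\epsilon_g$ and $\|\bg_k\|/h_k\ge\epsilon_g/\widetilde\kappa_H$. So \eqref{eq_chain}, the only place where Assumption~\ref{ass_hess} was used, holds with $\widetilde\kappa_H$ in place of $\kappa_H$. Before line \ref{ln_crit} we now have $\|\bg\|<\widetilde\kappa_H\Delta/\mu$, so $1/\mu$ becomes $\widetilde\kappa_H/\mu$ in $\rho_*$ and $c_5$. Nothing else changes, and Theorem~\ref{thm_lim} and Corollary~\ref{cor} hold for the variant with $\widetilde\kappa_H$ in place of $\kappa_H$.

\section{Concluding Remarks}\label{sec_end}
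The first-order theory of DFO-GN rests on the gradient estimate of Lemma~\ref{lem_grad} and the chain of inequalities \eqref{eq_chain}. Together they keep the radii bounded below while the gradient is large. One count then gives the complexity bound, and restarting that count gives convergence of the whole gradient sequence. After Lemma~\ref{lem_grad}, the least-squares structure enters the main proof only through $f\ge0$ and the convexity of the models. The same argument therefore applies to any objective that is bounded below and has a Lipschitz gradient, given convex quadratic models with bounded Hessians and this gradient accuracy.

\appendix
\section{The Original Explicit Constant Needs a Correction}\label{sec_example}
We exhibit runs that exceed the bound of \cite{CR} quoted in Remark~\ref{rem_const} by an arbitrarily large factor. Take $n=m=1$ and
\[ r(x)=x+2\max(0,1-x)^2,\qquad x_0=\tfrac54,\qquad Y=\{\tfrac54,\tfrac74\}. \]
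Set $\Delta_{max}=1$, $\Lambda=3$, $c_3=1$ and $c_1=\alpha_2=\epsilon=\epsilon_C=\frac12$. For an integer $P\ge1$, put $q=8(P+1)$ and
\[ \gamma_{inc}=\gbar=q,\qquad\alpha_1=1/q,\qquad\rho^{init}=\Delta^{init}=2/q,\qquad\gamma_{dec}=q^{-P}. \]
Give the other parameters any values allowed in \cite{CR}, independent of $P$. Let each step minimize the model exactly over the trust region, and never remove the point $\frac74$ on a successful iteration.

Since $f(x_k)\le f(x_0)$, all iterates lie in $[0,\frac54]$. So $\mathcal{B}$ and all interpolation points lie in $[-1,\frac94]$. The assumptions hold with $L_J=4$, $r_{max}=J_{max}=7$ and, by the mean value theorem, $\kappa_H=49$. Thus $\kappa_{ef}$, $\kappa_{eg}$, $\hat c_4$ and $\alpha_3$ are independent of $P$, and $\hat c_5^{-1}=\bigO(q)$. The quoted bound is therefore $\bigO(q\log q)$.

Suppose $x_k\in[1,\frac54]$ and $Y=\{x_k,\frac74\}$. Then the model is $\frac12(x_k+s)^2$, so $g_k=f'(x_k)=x_k\ge1$ and $s_k=-\Delta_k$. Neither the criticality phase nor the safety phase is called. Two cases will occur.
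\begin{itemize}
\item If $x_k-\Delta_k\ge1$, then $R_k=1$. The step is accepted, $\Delta$ becomes $\min(q\Delta_k,1)$, and $\rho$ is unchanged.
\item If $\Delta_k=1$, then $r(x_k-1)\ge x_k-1+\frac98>r(x_k)>0$, so the step is rejected. As $\frac12\le\frac74-x_k\le\frac34$, the set $Y$ is $3$-poised in $B(x_k,1)$, and the iteration is unsuccessful. If $\rho_k\ge\gamma_{dec}$, then $(\rho,\Delta)$ becomes $(\rho_k/q,\rho_k/2)$.
\end{itemize}
The first iteration moves a distance $2/q$ and leaves $(\rho,\Delta)=(2q^{-1},1)$. From $(\rho,\Delta)=(2q^{-j},1)$ with $1\le j\le P$, one unsuccessful iteration leads to $(2q^{-j-1},q^{-j})$. Then $j$ successful steps, of total length $q^{-j}+\cdots+q^{-1}<2/q$, lead to $(2q^{-j-1},1)$.

The first iteration and these $P$ cycles together move less than $2(P+1)/q=\frac14$. So the iterates do remain in $[1,\frac54]$, where $f'>\epsilon$. Hence the number of iterations before $|f'(x_k)|<\epsilon$ exceeds $\sum_{j=1}^P(j+1)>P^2/2$, while the quoted bound is $\bigO(P\log P)$ as $P\to\infty$.

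\end{document}
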